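\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\title{A Sharp Approximability Threshold for the Economic Load Dispatch Problem With Valve-Point Effect and Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\frel}{f^{\geq}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\maketitle

\begin{abstract}
Transmission losses destroy the separability of the economic load dispatch problem (ELDP) with valve-point effect. In this paper, we determine the worst-case accuracy that can still be reached in polynomial time. We consider the static ELDP with a positive-semidefinite loss matrix $B$ and incremental losses below one, and we count the valve points in the input size. The threshold is an amount of power, $\tau=\frac14\sum_i B_{ii}\Delta_i^2$, where $\Delta_i$ is the distance between the valve points of generator $i$. For nondecreasing cost curves and every fixed $\delta>0$, a deterministic polynomial-time algorithm serves a demand $D$ exactly, at a cost at most $\delta G$ above the global optimum for the demand $D+(1+\delta)\tau$, provided both demands are feasible. Here $G$ bounds the cost variation of one generator over one ripple. Conversely, matching the optimum for $D+(1-\delta)\tau$ is NP-hard, even with identical generators and arbitrarily small incremental losses. The same reduction rules out a polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$. For nonmonotone cost curves, a simpler algorithm gives the upper bound with $O(G/\delta)$ in place of $\delta G$, and we show that this term cannot be made arbitrarily small unless $\mathrm{P}=\mathrm{NP}$.
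\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} economic load dispatch problem (ELDP) asks for the cheapest outputs of $n$ generators that cover a demand together with the losses of the network. Two features make it difficult. The valve-point effect adds a rectified sine to each cost curve~\cite{Walters}, which destroys convexity. The $B$-coefficient formula makes the loss a quadratic function of all outputs, which destroys separability.

Much of the literature uses population-based heuristics~\cite{Walters,Sinha}, which give no bound on the distance to the optimum. Guarantees came with mixed-integer programming and adaptive under-approximation~\cite{Pedroso,Azzam,Absil}. Azzam, Selvan, Lef\`evre and Absil~\cite{Azzam} prove convergence to a global solution of the lossless problem. They also suggest that losses bring little extra complexity, because for increasing costs the power balance can be relaxed to a convex inequality. Later methods for the problem with losses pair a mixed-integer solver with a local method~\cite{Pan}, or return a feasible dispatch along with a lower bound~\cite{VH}. To our knowledge, it was not known what accuracy can be promised in advance by a polynomial-time algorithm.

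In this paper, we answer this question for the static ELDP with a positive-semidefinite loss matrix $B$ and incremental losses below one. Let $\Delta_i$ be the distance between consecutive valve points of generator $i$, and put
\begin{equation}\label{eq:tau}
\tau=\frac14\sum_{i=1}^n B_{ii}\Delta_i^2 .
\end{equation}
We compare the cost of a dispatch for a demand $D$ with the global optimum for a slightly larger feasible demand $D+t$, and we call $t$ the \emph{margin}. Running times are measured in the input length and the number of valve points. For each fixed $\delta>0$, the margin $(1+\delta)\tau$ can be reached in polynomial time, up to a cost error that does not grow with $n$ (Theorem~\ref{thm:simple}). If the cost curves are nondecreasing, this error can be any fixed fraction of the cost scale of a single ripple (Theorem~\ref{thm:fine}). The margin $(1-\delta)\tau$ is NP-hard to reach, even if a cost error of a small constant times $n$ is tolerated (Theorem~\ref{thm:hard}). Finally, monotonicity is needed for an arbitrarily small error under exact power balance (Proposition~\ref{prop:mono}). Losses therefore create a barrier to approximation, and its worst-case size is exactly $\tau$ megawatts.

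These results relate to general optimization theory in two ways. (i) Shapley--Folkman bounds~\cite{Aubin,Dubois} grow with the number of coupling constraints, and a loss matrix of full rank amounts to about $n$ of them. The quantity $\tau$ is the familiar variance bound for independent rounding, used for aggregative problems in~\cite{Bonnans}. Independent rounding, however, lets both the cost and the delivered power fluctuate on the scale $\sqrt n$. We remove these fluctuations by combining the periodicity of the ripple, already exploited in~\cite{Azzam}, with null-space and pipage rounding~\cite{BF,AS,Bansal} and the partial enumeration used for knapsack problems~\cite{Sahni}. (ii) Rounding under a convex quadratic loss is known to be strongly NP-hard~\cite{Sao}, and related vector balancing problems have hardness gaps with unspecified constants~\cite{CNN,Zhang}. To match the algorithms we need the exact constant, for continuous outputs and a ripple of fixed height. Our reduction decodes Label Cover through a second-moment identity, in the spirit of~\cite{GRSW}, and uses a block-centering penalty that also appears in~\cite{Zhang}.

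Section~\ref{sec:problem} states the problem and our assumptions. Section~\ref{sec:simple} gives a first rounding method, which Section~\ref{sec:fine} refines. Section~\ref{sec:hard} proves the lower bounds. Section~\ref{sec:num} illustrates the orders of magnitude, and Section~\ref{sec:concl} concludes.

\section{Problem statement}
\label{sec:problem}

Generator $i$ has an output $p_i\in I_i=[p_i^{\min},p_i^{\max}]$ and a cost
\begin{equation}\label{eq:cost}
f_i(p_i)=q_i(p_i)+d_i\,\bigl|\sin\bigl(e_i(p_i-p_i^{\min})\bigr)\bigr| ,
\end{equation}
where $q_i(x)=a_ix^2+b_ix+c_i$. The second term, the \emph{ripple}, has period $\Delta_i=\pi/e_i$. The \emph{valve points} are the points of $p_i^{\min}+\Delta_i\mathbb{Z}$ in $I_i$, and $\nu$ is their total number over all generators. A \emph{dispatch} is a point $\vec p$ of the box $\prod_iI_i$. It costs $f(\vec p)=\sum_if_i(p_i)$ and delivers the power
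\[
h(\vec p)=\sum_ip_i-p_L(\vec p),\quad
p_L(\vec p)=\vec p^tB\vec p+\vec p^t\vec b^0+b^{00}.
\]
The ELDP and its relaxed form are
\begin{align}
f^*(D)&=\min\{f(\vec p): h(\vec p)=D\},\label{eq:eldp}\\
\frel(D)&=\min\{f(\vec p): h(\vec p)\geq D\}.\label{eq:relaxed}
\end{align}

The following assumptions hold throughout.
\begin{itemize}
\item The coefficients satisfy $a_i,c_i,d_i,p_i^{\min}\geq0$ and $b_i,e_i>0$.
\item The matrix $B$ is symmetric positive semidefinite.
\item The incremental losses satisfy $\partial p_L/\partial p_i<1$ on the box.
\end{itemize}
Thus $q_i$ is convex and increasing, $\vec p^{\min}$ is the unique cheapest dispatch, and $h$ is concave with positive partial derivatives. A demand $D$ is \emph{feasible} if $h(\vec p^{\min})\leq D\leq h(\vec p^{\max})$. For such demands $\frel(D)\leq f^*(D)$. Equality holds if every $f_i$ is nondecreasing, since any surplus can then be removed by lowering outputs.

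Cost errors are measured against $d_{\max}=\max_id_i$ and
\[
G=\max_i\bigl[(2a_ip_i^{\max}+b_i)\Delta_i+4d_i\bigr].
\]
Each $f_i$ is $(G/\Delta_i)$-Lipschitz on $I_i$, and $d_{\max}\leq G/4$.

A margin can be converted into money. Suppose that the incremental losses are at most $\eta<1$ and that all $f_i$ are $L$-Lipschitz. Raising outputs shows that $f^*(D+t)\leq f^*(D)+Lt/(1-\eta)$ whenever $t\geq0$ and both demands are feasible.

The input specifies $\Delta_i$ in place of $e_i$ and consists of rational numbers. Its \emph{size} is its bit length plus $\nu$. We treat values of the sine as exact. Tabulating them periodically, to polynomially many bits, stays within the slack of the estimates below.

\section{A first simple rounding approach}
\label{sec:simple}

In this section and the next, we rescale the costs so that $G=1$. The plan is to let each generator mix several outputs, to solve the resulting convex problem, and then to undo the mixing.

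Given $\omega\in(0,1)$, let $X_i$ be the set of points of $I_i$ whose distance to $p_i^{\min}$ or to $p_i^{\max}$ is a multiple of $\Delta_i/\lceil n/\omega\rceil$. This grid contains the valve points and both endpoints, and it is closed under shifts by $\pm\Delta_i$ that stay in $I_i$. Between neighboring grid points, $f_i$ varies by at most $\omega/n$. For a feasible demand $D'$, rounding a solution of~\eqref{eq:relaxed} upward therefore gives a grid dispatch $\vec p^*$ with
\begin{equation}\label{eq:pstar}
h(\vec p^*)\geq D',\qquad f(\vec p^*)\leq\frel(D')+\omega .
\end{equation}

A \emph{mixed dispatch} $\mu$ consists of a probability distribution $\mu_i$ on each $X_i$. We write $\vec m(\mu)$ for the vector of means and $F(\mu)=\sum_i\mathbb{E}_{\mu_i}f_i$ for the mean cost. Generator $i$ is \emph{undecided} if $\mu_i$ has more than one atom. For a budget $C$, the surrogate problem is
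\begin{equation}\label{eq:qp}
H(C)=\max\{h(\vec m(\mu)):F(\mu)\leq C\}.
\end{equation}
It is a convex quadratic program, so a solution and its multipliers can be computed in polynomial time~\cite{KTK}.

We only use the budgets $f(\vec p^{\min})+j\omega$ with integers $0\leq j\leq\lceil\nu/\omega\rceil$. No dispatch costs more than $f(\vec p^{\min})+\nu$, so one of these budgets lies in $[f(\vec p^*),f(\vec p^*)+\omega]$. Hence the least budget $C_1$ with $H(C_1)\geq D'$ satisfies
\begin{equation}\label{eq:C1}
C_1\leq\frel(D')+2\omega .
\end{equation}

Periodicity lets us confine each distribution to one period. Call $Y\subseteq X_i$ \emph{foldable} if $x,x'\in Y$ and $x'-x>\Delta_i$ imply $x+\Delta_i,\,x'-\Delta_i\in Y$. The whole grid $X_i$ is foldable.

\begin{lemma}[folding]\label{lem:fold}
A distribution on a foldable set $Y$ can be replaced in polynomial time by a distribution on $Y$ with the same mean, no larger mean cost, and a support of diameter at most $\Delta_i$. One can also preserve the mean of a given function $\ell$ on $Y$ that satisfies $\ell(x+\Delta_i)=\ell(x)+1$ wherever both sides are defined.
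\end{lemma}
\begin{IEEEproof}
Minimize the second moment subject to the requirements on the means and the cost. This is a linear program. Suppose that its solution has atoms $x,x'$ with $x'-x>\Delta_i$. Move a small mass from $x$ to $x+\Delta_i$, and the same mass from $x'$ to $x'-\Delta_i$. The means of the output, of the ripple and of $\ell$ do not change. Per unit of mass, the second moment changes by $2\Delta_i(\Delta_i-x'+x)<0$, and the mean cost changes by $a_i$ times this amount. This contradicts optimality.
\end{IEEEproof}

A distribution supported on an interval of length $\Delta_i$ has variance at most $\Delta_i^2/4$, which explains~\eqref{eq:tau}. The next lemma is a deterministic relative of the rounding in~\cite{Bansal}.

\begin{lemma}[rounding]\label{lem:round}
Let $\mu$ be a mixed dispatch, and let $K\geq1$ linear functionals of $\mu$ and an integer $k\geq1$ be given. In polynomial time one can find $\mu'$, with supports contained in those of $\mu$ and the same values of the functionals, such that fewer than $K(k+1)$ generators are undecided and
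\[
h(\vec m(\mu'))\geq h(\vec m(\mu))-\Bigl(1+\frac1k\Bigr)\sum_iB_{ii}\Var\mu_i .
\]
\end{lemma}
\begin{IEEEproof}
Denote the right-hand side by $\Psi(\mu)$. Since $h(\vec m(\mu'))\geq\Psi(\mu')$, it suffices to remove atoms without decreasing $\Psi$.

Take $K(k+1)$ undecided generators and two atoms of each. Transfer mass between the two atoms of generator $i$ so that its mean changes by $z_i$. Its variance changes by a linear term minus $z_i^2$. Hence $\Psi$ is quadratic in $\vec z$, with quadratic part
\[
R(\vec z)=\Bigl(1+\frac1k\Bigr)\sum_iB_{ii}z_i^2-\vec z^tB\vec z .
\]
The transfers that preserve the functionals form a subspace $Z$ of dimension at least $Kk$.

We claim that $R(\vec z)\geq0$ for some nonzero $\vec z\in Z$. Assume first that all $B_{ii}$ are positive. On the chosen generators, the matrix with entries $B_{ij}/\sqrt{B_{ii}B_{jj}}$ is positive semidefinite and has trace $K(k+1)$. If the claim failed, the min-max principle would give it $Kk$ eigenvalues larger than $1+1/k$, whose sum would exceed the trace. In general, apply this argument to $B+sI$, let $s\downarrow0$, and take a limit of unit vectors in $Z$.

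Along such a direction, $\Psi$ is convex. The probabilities remain nonnegative on a bounded segment around $\mu$. At one end of this segment $\Psi$ is no smaller, and an atom has disappeared. We move there and repeat. The direction is found by symmetric Gaussian elimination and does not depend on the current probabilities, so each step adds only polynomially many bits to their common denominator.
\end{IEEEproof}

\begin{theorem}[bounded cost error]\label{thm:simple}
Let $k\geq1$ be an integer and $\delta\in(0,1]$. Suppose that $D$ and $D'=D+(1+1/k)\tau$ are feasible. In time polynomial in the size and in $1/\delta$, one can find a dispatch with $h(\vec p)=D$ and
\[
f(\vec p)\leq\frel(D')+k\,d_{\max}+\delta G .
\]
\end{theorem}
\begin{IEEEproof}
Take $\omega=\delta/3$ and solve~\eqref{eq:qp} with the budget $C_1$. Fold every distribution, then apply Lemma~\ref{lem:round} with the single functional $F$. The result $\mu'$ has at most $k$ undecided generators, $F(\mu')\leq C_1$, and a mean $\vec m$ with $h(\vec m)\geq D$.

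Starting from $\vec m$, lower the generators one after another toward their minimum outputs, the undecided ones first, and stop when $h=D$. The stopping point solves one quadratic equation. By convexity and monotonicity of $q_i$, every output $x\leq m_i$ satisfies
\begin{equation}\label{eq:jensen}
f_i(x)\leq q_i(m_i)+d_i\leq\mathbb{E}_{\mu'_i}f_i+d_i .
\end{equation}
The bound $f_i(x)\leq\mathbb{E}_{\mu'_i}f_i$ holds for a generator at its minimum, and for a decided generator that has not moved. At most $k$ generators are of neither kind. The cost is thus at most $C_1+k\,d_{\max}$, and~\eqref{eq:C1} concludes the proof.
\end{IEEEproof}

\section{Finer rounding with integer totals}
\label{sec:fine}

The term $k\,d_{\max}$ comes from generators that are left in the middle of a ripple. To remove it, we show that the cheap outputs of a generator with a significant ripple form nearly evenly spaced \emph{levels}. We then group the generators whose levels are separated by similar costs, and we fix the total level of each group.

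Given $\delta\in(0,1]$, put $D'=D+(1+\delta)\tau$, assume that $D$ and $D'$ are feasible, and set
\begin{gather*}
k=\lceil14/\delta\rceil,\qquad\sigma=1/k,\qquad\omega=(\sigma/5)^6,\\
N_0=(4k+2)(k+1),\qquad J=4kN_0^2 .
\end{gather*}
Let $\vec p^*$ and $C_1$ be as in~\eqref{eq:pstar} and~\eqref{eq:C1}. If $C_1=f(\vec p^{\min})$, then $\vec p^{\min}$ meets the demand and is optimal. We exclude this trivial case.

Let $\mu^0$ solve~\eqref{eq:qp} with the budget $C_0=C_1-\omega$. Let $\vec m^0$ be its mean, $\vec w=\nabla h(\vec m^0)$, and $\gamma\geq0$ the multiplier of the budget. By the optimality conditions, $\mu_i^0$ is supported on maximizers of $w_ix-\gamma f_i(x)$ over $X_i$. If $\gamma=0$, then $\vec m^0=\vec p^{\max}$, which contradicts $H(C_0)<D'$. Hence $\gamma>0$ and $F(\mu^0)=C_0$.

Define the prices $\lambda_i=w_i/\gamma$ and the reduced costs
\[
r_i(x)=f_i(x)-\lambda_ix-\min_{y\in X_i}\bigl(f_i(y)-\lambda_iy\bigr).
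\]
Then $r_i\geq0$ on $X_i$, with equality on the support of $\mu_i^0$. Linear interpolation between grid points shows that $r_i\geq-\omega$ on all of $I_i$. Concavity of $h$ gives $\vec w^t(\vec p^*-\vec m^0)\geq h(\vec p^*)-h(\vec m^0)>0$, and therefore
\begin{align}
\sum_ir_i(p_i^*)&=f(\vec p^*)-C_0-\sum_i\lambda_i(p_i^*-m_i^0)\nonumber\\
&\leq f(\vec p^*)-C_0 .\label{eq:reduced}
\end{align}

The \emph{cheap outputs} of generator $i$ are $A_i=\{x\in X_i:r_i(x)\leq\omega\}$. We call the generator \emph{weak} if $d_i\leq\sigma$, and \emph{strong} otherwise.

\begin{lemma}[cheap outputs]\label{lem:cheap}
For a strong generator, at least one of the following holds.
\begin{enumerate}
\item[(a)] Every point of $A_i$ is within $\sigma\Delta_i$ of $p_i^{\min}+\Delta_i\mathbb{Z}$.
\item[(b)] The diameter of $A_i$ is at most $(1+\sigma)\Delta_i$, and every point of $A_i$ is within $2\sigma\Delta_i$ of $\min A_i$ or of $\max A_i$.
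\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Drop the index and change variables so that $p^{\min}=0$ and $\Delta=1$. Then $r(x)=\rho(x)+d|\sin\pi x|$ with $\rho$ a convex quadratic. Suppose that (a) fails at $x\in A$, so that $\rho(x)\leq\omega-2\sigma^2$. Put $v=\lceil x\rceil$ and
\[
T=\{u\in[v-1,v]\cap I:r(u)\leq\omega\}.
\]

Let $y\in A$ with $y>v$, and write $v=\theta x+(1-\theta)y$. Then
\[
0\leq r(v)=\rho(v)\leq\theta\rho(x)+(1-\theta)\rho(y)\leq\omega-2\theta\sigma^2 .
\]
It follows that $v\in T$ and $y-v\leq\theta/(1-\theta)\leq\omega/\sigma^2\leq\sigma/2$. The case $y<v-1$ is symmetric. Thus every point of $A$ is within $\sigma/2$ of $T$, and $A$ has diameter at most $1+\sigma$.

The set $T$ has at most two components. Otherwise, by the mean value theorem, $r''$ would be negative, positive and negative at three successive points of $(v-1,v)$. This is impossible because $r''$ is convex there.

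Consider a component of length $l$ and midpoint $u$. The fourth difference of $r$ with step $l/4$, centered at $u$, is at most $16\omega$ because $|r|\leq\omega$ on $T$. The quadratic $\rho$ does not contribute to it, so it equals
\[
d\,\bigl(2\sin(\pi l/8)\bigr)^4\,|\sin\pi u|\geq\sigma\,(l/2)^4\,l .
\]
Here we used that $u$ is at distance at least $l/2$ from the integers. Hence $l^5\leq256\,\omega/\sigma$, and $l\leq\sigma/2$. The set $A$ is therefore covered by two intervals of length $3\sigma/2$, which implies (b).
\end{IEEEproof}

We now give each generator a menu $Y_i$ with $A_i\subseteq Y_i\subseteq X_i$. For a weak generator, $Y_i=X_i$. A strong generator also receives an integer level function $\ell_i$ on $Y_i$ and a step cost $g_i\in[-2,2]$, such that
\begin{equation}\label{eq:step}
\bigl|f_i(x')-f_i(x)-\bigl(\ell_i(x')-\ell_i(x)\bigr)g_i\bigr|\leq6\sigma
\end{equation}
whenever the levels of $x,x'\in Y_i$ differ by at most one.

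If (a) holds, let $Y_i$ consist of the grid points of $[\min A_i,\max A_i]$ that are within $\sigma\Delta_i$ of $p_i^{\min}+j\Delta_i$ for some integer $j$, and let this $j$ be the level. The menu is foldable. On $Y_i$ the convex part of $r_i$ is at most $\omega$ and the ripple is at most $\pi d_i\sigma$, so $0\leq r_i\leq2\sigma$. Two points on consecutive levels satisfy $x'-x=(1+t)\Delta_i$ with $|t|\leq2\sigma$, and hence
\[
|f_i(x')-f_i(x)-(1+t)\lambda_i\Delta_i|\leq2\sigma .
\]
If such a pair exists, the Lipschitz bound gives $|\lambda_i\Delta_i|\leq(1+4\sigma)/(1-2\sigma)\leq2$, and $g_i=\lambda_i\Delta_i$ satisfies~\eqref{eq:step} on consecutive levels. If not, take $g_i=0$.

If only (b) holds, let $Y_i=A_i$. Points within $2\sigma\Delta_i$ of $\min A_i$ have level $0$ and the others have level $1$. Take $g_i=f_i(\max A_i)-f_i(\min A_i)$. The Lipschitz bound gives $|g_i|\leq2$ and~\eqref{eq:step} on consecutive levels.

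In both cases, points on the same level are at most $2\sigma\Delta_i$ apart, so~\eqref{eq:step} holds for them too. Strong generators with the same value of $\lfloor g_i/\sigma\rfloor$ form a \emph{group}. There are at most $4k+1$ groups.

The method is stated as Algorithm~\ref{alg}. Generators whose outputs are fixed by a guess are removed from their groups. The \emph{total} of a group is the sum of $\mathbb{E}_{\mu_i}\ell_i$ over its remaining members.

\begin{algorithm}
\caption{Rounding with integer totals}\label{alg}
\begin{algorithmic}[1]
\STATE Record the dispatch built from $C_1$ and $k$ in the proof of Theorem~\ref{thm:simple}.\label{st:first}
\STATE Compute the reduced costs, menus and groups.
\FOR{every guess of a set $S$ of at most $J+k/\omega$ generators, their grid outputs, a total in $\{0,\dots,\nu\}$ for each group, and a budget $C$}
\STATE Solve~\eqref{eq:qp} with the guessed outputs and totals imposed, and with $\mu_i$ supported on $Y_i$ for $i\notin S$. Skip the guess if this is infeasible.\label{st:qp}
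\STATE Outside $S$, fold the weak generators and those of case (a), preserving mean levels.
\STATE Apply Lemma~\ref{lem:round} to $F$ and the totals. Call the result $\mu'$ and its mean $\vec m'$.
\STATE Consider the polytope of mixed dispatches with supports contained in those of $\mu'$, and with the same $F$ and totals. Find a vertex $\mu''$ that maximizes $\nabla h(\vec m')^t\vec m(\mu'')$.\label{st:vertex}
\STATE Record the dispatch given by Lemma~\ref{lem:vertex}.
\ENDFOR
\STATE Return the cheapest recorded dispatch with $h(\vec p)\geq D$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:vertex}
From the vertex $\mu''$ of step~\ref{st:vertex}, one obtains a dispatch $\vec p$ such that each $p_i$ lies in the convex hull of the support of $\mu_i'$, and
\[
f(\vec p)\leq C+13\sigma,\qquad\nabla h(\vec m')^t(\vec p-\vec m')\geq0 .
\]
\end{lemma}
\begin{IEEEproof}
After folding, the support of a group member meets at most two levels, and they are consecutive. Call a group \emph{split} if one of its members has two levels in its support under $\mu''$. That member has a noninteger mean level. Since the total is an integer, a split group has at least two such members.

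Let $s$ be the number of split groups and $u=\sum_i(|\operatorname{supp}\mu_i''|-1)$, so that $u\geq2s$. Mass transfers within the supports form a space of dimension $u$. Preserving the totals and $F$ imposes at most $s+1$ conditions on this space. Since $\mu''$ is a vertex, $u\leq s+1$. Hence either $s=0$ and $u\leq1$, or $s=1$ and $u=2$.

The mean $\vec m''=\vec m(\mu'')$ satisfies the required gradient inequality, because $\mu'$ belongs to the polytope. If no strong generator is undecided, take $\vec p=\vec m''$. At most one weak generator is undecided, so~\eqref{eq:jensen}, applied to $\mu''$, gives $f(\vec p)\leq C+\sigma$.

Otherwise, there are two cases. In the first, one strong generator has two atoms on the same level. In the second, two generators of the same group have two atoms each, on consecutive levels, and the probabilities of their upper atoms add up to one. We then pair the upper atom of each with the lower atom of the other.

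In either case, $\mu''$ has the marginals of a mixture of two dispatches. By~\eqref{eq:step} and the definition of the groups, their costs differ by at most $6\sigma+6\sigma+\sigma$. Their mean cost is at most $C$, so both cost at most $C+13\sigma$. We take the one with the larger inner product with $\nabla h(\vec m')$.
\end{IEEEproof}

\begin{theorem}[arbitrarily small cost error]\label{thm:fine}
Let $\delta\in(0,1]$, and suppose that $D$ and $D+(1+\delta)\tau$ are feasible. In time $(\mathrm{size}/\delta)^{O(\delta^{-7})}$, Algorithm~\ref{alg} finds a dispatch with $h(\vec p)\geq D$ and
\[
f(\vec p)\leq\frel\bigl(D+(1+\delta)\tau\bigr)+\delta G .
\]
If every $f_i$ is nondecreasing, one can also ensure $h(\vec p)=D$.
\end{theorem}
\begin{IEEEproof}
The running time follows from $J+k/\omega=O(k^7)$, since each guess is processed in polynomial time.

The dispatch of step~\ref{st:first} meets the demand and costs at most $C_1+k/4$. If this is at most $f(\vec p^*)$, the bound follows from~\eqref{eq:pstar}. Otherwise,~\eqref{eq:reduced} gives $\sum_ir_i(p_i^*)\leq k/4+\omega\leq k$, so at most $k/\omega$ generators have $p_i^*\notin A_i$.

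Let $S$ consist of these generators and of the $\min(J,n)$ generators with the largest $B_{ii}\Delta_i^2$. Consider the guess that takes the outputs on $S$ and the totals from $\vec p^*$, with a budget $C\in[f(\vec p^*),f(\vec p^*)+\omega]$. Then $\vec p^*$ is feasible in step~\ref{st:qp}, so the optimal value there is at least $D'$.

After folding, every support has diameter at most $(1+\sigma)\Delta_i$. Lemma~\ref{lem:round} is applied with at most $4k+2$ functionals. It leaves fewer than $N_0$ generators undecided, and
\[
h(\vec m')\geq D'-(1+\sigma)^3\tau .
\]
Let $\vec p$ be the dispatch of Lemma~\ref{lem:vertex} and $\vec z=\vec p-\vec m'$. The vector $\vec z$ has fewer than $N_0$ nonzero entries, with $|z_i|\leq(1+\sigma)\Delta_i$. They all lie outside $S$, where $B_{ii}\Delta_i^2\leq4\tau/J$. Therefore
\[
\vec z^tB\vec z\leq\Bigl(\sum_i\sqrt{B_{ii}}\,|z_i|\Bigr)^2\leq\sigma(1+\sigma)^2\tau .
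\]
Since $\sigma\leq\delta/14$, it follows that
\begin{align*}
h(\vec p)&=h(\vec m')+\nabla h(\vec m')^t\vec z-\vec z^tB\vec z\\
&\geq D'-(1+\sigma)^2(1+2\sigma)\tau\geq D .
\end{align*}
Moreover, $f(\vec p)\leq\frel(D')+2\omega+13\sigma\leq\frel(D')+\delta$. For nondecreasing costs, we finally lower outputs until $h(\vec p)=D$.
\end{IEEEproof}

\section{Hardness below the threshold}
\label{sec:hard}

In this section, we show that the constant in~\eqref{eq:tau} cannot be reduced. We start from Label Cover.

An instance of Label Cover is a bipartite graph $(U,V,E)$ with two alphabets $\Sigma,\Sigma'$ and a map $\phi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(u,v)$ if $\phi_e$ sends the label of $u$ to the label of $v$. The following consequence of the PCP and parallel repetition theorems is standard~\cite{ALMSS,Raz,Feige}. For every $\xi>0$, it is NP-hard to distinguish \emph{yes-instances}, in which some labeling satisfies all edges, from \emph{no-instances}, in which no labeling satisfies more than a fraction $\xi$ of them. This holds when all vertices of $U$ have the same degree, and when the degrees and alphabet sizes are bounded in terms of $\xi$.

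\begin{lemma}\label{lem:lc}
For each $\sigma\in(0,1)$ there is a constant $\Lambda$ with the following property. A Label Cover instance with $\xi=\sigma/23$ can be turned in polynomial time into an integer linear system $W\vec y=\vec z$ in $N$ unknowns. The entries of $\vec z$ and the absolute row and column sums of $W$ are bounded in terms of $\sigma$. For a yes-instance, the system has a binary solution with $N/2$ ones. For a no-instance, every $\vec y\geq0$ satisfies
\begin{equation}\label{eq:no}
\sum_j|y_j(1-y_j)|+\Lambda\|W\vec y-\vec z\|^2\geq(1-\sigma)\frac N4 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
There is one unknown $y_{u,T}$ for each $u\in U$ and $T\subseteq\Sigma$. The equations of a vertex $u\in U$ are
\[
\sum_{s\in\Sigma}y_{u,\{s\}}=1,\qquad y_{u,T}=\sum_{s\in T}y_{u,\{s\}}\quad(T\subseteq\Sigma).
\]
The equations of a vertex $v\in V$ are
\[
y_{u,\phi_e^{-1}(t)}=y_{u',\phi_{e'}^{-1}(t)}
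\]
for all edges $e=(u,v)$, $e'=(u',v)$ and all $t\in\Sigma'$. For a yes-instance, let $y_{u,T}$ indicate whether $T$ contains the label of $u$. This solves the system, and half of the unknowns equal one.

Now suppose that $\vec y\geq0$ violates~\eqref{eq:no} for a no-instance. At most $N/(4\Lambda\xi^2)$ equations then have a residual larger than $\xi$. Call $v\in V$ \emph{clean} if no such equation belongs to $v$ or to one of its neighbors. The degrees are bounded and $N\leq2^{|\Sigma|}|E|$. Hence, for a large enough constant $\Lambda$, at least a fraction $1-\xi$ of the edges end in a clean vertex.

Let $u$ have a clean neighbor. Normalize $(y_{u,\{s\}})_s$ to a probability distribution $P_u$. Then $|y_{u,T}-P_u(T)|\leq2\xi$ for all $T$. For a uniformly random $T$, the number $P_u(T)$ has mean $1/2$ and variance $\|P_u\|^2/4$. Since $t(1-t)$ is $2$-Lipschitz on $[0,3/2]$,
\begin{equation}\label{eq:parseval}
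\mathbb{E}_T\,|y_{u,T}(1-y_{u,T})|\geq\frac{1-\|P_u\|^2}{4}-4\xi .
\end{equation}

Label each such $u$ at random according to $P_u$. For each clean $v$, fix an edge $e'=(u',v)$ and draw its label independently from the image of $P_{u'}$ under $\phi_{e'}$. Label the other vertices arbitrarily. For any edge $e=(u,v)$ with $v$ clean, the numbers $P_u(\phi_e^{-1}(t))$ and $P_{u'}(\phi_{e'}^{-1}(t))$ differ by at most $5\xi$. This edge is therefore satisfied with probability at least
\[
\sum_tP_u(\phi_e^{-1}(t))^2-5\xi\geq\|P_u\|^2-5\xi .
\]
As no labeling satisfies more than $\xi|E|$ edges, the sum of $\|P_u\|^2$ over the edges with a clean end is at most $6\xi|E|$. Sum~\eqref{eq:parseval} over these edges and divide by $|E|$. All vertices of $U$ have the same degree, so
\[
\frac1N\sum_j|y_j(1-y_j)|\geq\frac{1-7\xi}{4}-4\xi=\frac{1-\sigma}{4}.
\]
This contradicts the choice of $\vec y$.
\end{IEEEproof}

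The hard dispatch instances consist of $n$ copies of one generator, so we drop the index from its data. Write $p_i=p^{\min}+\Delta x_i$, and put $f_0=q(p^{\min})$, $g=q(p^{\min}+\Delta)-f_0>0$ and $F_0=n(f_0+g/2)$. Then
\begin{equation}\label{eq:unit}
f_i(p_i)=f_0+gx_i+a\Delta^2x_i(x_i-1)+d|\sin\pi x_i| .
\end{equation}
We will use the inequality $\sin\pi x\geq\pi x(1-x)$ on $[0,1]$.

\begin{theorem}[the margin is optimal]\label{thm:hard}
Fix $\delta,\eta\in(0,1)$ and a generator with $p^{\max}-p^{\min}\geq\Delta$ and $0<a\Delta^2<\pi d$. Consider instances with $n$ copies of this generator, with $|\partial p_L/\partial p_i|\leq\eta$ on the box, and with $D$ and $D+\tau$ feasible. There is an $\alpha>0$ such that it is NP-hard to find a dispatch with $h(\vec p)\geq D$ and
\begin{equation}\label{eq:hard}
f(\vec p)\leq f^*\bigl(D+(1-\delta)\tau\bigr)+\alpha n .
\end{equation}
On these instances it is also NP-hard to approximate $f^*(D)$ within some constant factor larger than one.
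\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:lc} with $\sigma=\delta/4$. For each unknown $j$, create a block $\mathcal{B}_j$ of $M$ generators, so that $n=MN$. Let $y_j$ be the average of $x_i$ over $\mathcal{B}_j$. Define
\[
Q(\vec x)=\sum_j\sum_{i\in\mathcal{B}_j}(x_i-y_j)^2+M\Lambda\|W\vec y-\vec z\|^2 ,
\]
and take $p_L=\beta\Delta\,Q(\vec x)$ and $D=np^{\min}+n\Delta/2$. This loss is a nonnegative convex quadratic.

For $i\in\mathcal{B}_j$, the coefficient of $x_i^2$ in $Q$ is $1-1/M+\Lambda\|W_j\|^2/M$, where $W_j$ is column $j$ of $W$. For a large enough constant $M$ it is at most $1+\sigma$, and then
\begin{equation}\label{eq:taubound}
\tau\leq(1+\sigma)\beta\Delta n/4 .
\end{equation}
On the box, $Q=O(n)$, and the derivatives
\[
\partial Q/\partial x_i=2(x_i-y_j)+2\Lambda\,W_j^t(W\vec y-\vec z)
\]
are bounded by a constant. Put $s=\min(a\Delta^2,\pi d-a\Delta^2)>0$. Choose a rational constant $0<\beta\leq\min(1,s/g)$ so small that $|\partial p_L/\partial p_i|\leq\min(\eta,\sigma)$ and that $D$ and $D+\tau$ are feasible.

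Consider a no-instance and a dispatch with $h(\vec p)\geq D$, that is, $\sum_ix_i\geq n/2+\beta Q$. By~\eqref{eq:unit}, we have $f_i(p_i)\geq f_0+gx_i+s|x_i(1-x_i)|$. Hence
\[
f(\vec p)\geq F_0+g\beta\Bigl[Q(\vec x)+\sum_i|x_i(1-x_i)|\Bigr].
\]
The function $\psi(t)=t^2+|t(1-t)|=\max(t,2t^2-t)$ is convex, so in each block
\begin{multline*}
\sum_{i\in\mathcal{B}_j}\bigl[(x_i-y_j)^2+|x_i(1-x_i)|\bigr]\\
=\sum_{i\in\mathcal{B}_j}\psi(x_i)-My_j^2\geq M|y_j(1-y_j)| .
\end{multline*}
With~\eqref{eq:no}, this gives
\begin{equation}\label{eq:nocost}
f(\vec p)\geq F_0+(1-\sigma)g\beta n/4 .
\end{equation}

For a yes-instance, copy the binary solution to the blocks. This dispatch has no loss, delivers $D$ and costs $F_0$. Now raise the generators with $x_i=0$ toward $x_i=1$, one at a time, until $D+(1-\delta)\tau$ is delivered. Each complete raise costs $g$ and delivers at least $(1-\sigma)\Delta$. By~\eqref{eq:taubound} and $\delta=4\sigma$, the number of complete raises is at most
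\[
\frac{(1-4\sigma)(1+\sigma)}{1-\sigma}\,\frac{\beta n}{4}\leq(1-2\sigma)\frac{\beta n}{4},
\]
so the $n/2$ available generators suffice. The last, partial raise costs at most $g+d$. Thus
\[
f^*\bigl(D+(1-\delta)\tau\bigr)\leq F_0+(1-2\sigma)g\beta n/4+g+d .
\]

Take $\alpha=\sigma g\beta/8$. For all large $n$, the cost of a dispatch that satisfies~\eqref{eq:hard} is below the bound~\eqref{eq:nocost} for a yes-instance, so it distinguishes the two cases. The last assertion follows by comparing~\eqref{eq:nocost} with $f^*(D)\leq F_0$, since $F_0$ is a constant multiple of $n$.
\end{IEEEproof}

The hypotheses do not restrict $b$ from above, so they cover increasing cost curves. Theorems~\ref{thm:fine} and~\ref{thm:hard} therefore match.

It remains to explain why Theorem~\ref{thm:fine} needs monotonicity for exact balance. When a cost curve decreases just before a valve point, it can pay to waste power in the network, and wasting as much as possible is a maximum cut problem.

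\begin{proposition}\label{prop:mono}
Fix a generator with $p^{\max}-p^{\min}=\Delta$ whose cost has a negative left derivative at $p^{\max}$. There is an $\alpha>0$ such that, for every fixed $K\geq0$, the following is NP-hard: given copies of this generator, a loss, and feasible demands $D$ and $D+K\tau$, find a dispatch with $h(\vec p)=D$ and $f(\vec p)\leq f^*(D+K\tau)+\alpha$.
\end{proposition}
\begin{IEEEproof}
There is a $\theta<1$ such that, given a graph $(V,E)$ and an integer $m\geq1$, it is NP-hard to distinguish a maximum cut of size at least $m$ from one of size at most $\theta m$~\cite{Hastad}. By~\eqref{eq:unit}, the hypothesis means that $s=\pi d-a\Delta^2>g$. Fix a rational $w$ with $0<w\leq(s-g)/(2s)$, and put $\alpha=(1-\theta)w(s-g)/6$.

Give each vertex $v$ a block of $M|E|$ generators, where $M\geq2(K+1)$ is a constant, and let $y_v$ be the average of $x_i$ over this block. Add equally many generators that do not affect the loss, so that $n=2M|E||V|$. Set
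\[
p_L=\frac{w\Delta}{m}\sum_{uv\in E}(y_u-y_v)^2,\quad D=np^{\min}+\Bigl(\frac n2-w\Bigr)\Delta .
\]
Then $|\partial p_L/\partial p_i|\leq1/M$ and $\tau\leq\Delta/M$, and both demands are feasible.

Suppose that a cut of size at least $m$ exists. Starting from $\vec x=0$, raise the generators on one side of it to $x_i=1$, one at a time. At some stage $|p_L-w\Delta|\leq\Delta/M$. Use the added generators to bring the number of ones to $n/2$. The cost is now $F_0$, and moving one generator by at most $2(K+1)\Delta/M$ makes the delivered power exactly $D+K\tau$. For large $M$, this gives $f^*(D+K\tau)\leq F_0+\alpha$.

Suppose instead that all cuts have size at most $\theta m$. By convexity, $p_L\leq\theta w\Delta$ on the box. So $h(\vec p)=D$ forces $\sum_ix_i=n/2-t$ with $(1-\theta)w\leq t\leq w$. On this slice of the cube, the concave function $\sum_ix_i(1-x_i)$ is smallest at a vertex, where it equals $t(1-t)$. By~\eqref{eq:unit},
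\[
f(\vec p)\geq F_0-gt+st(1-t)\geq F_0+3\alpha .
\]
A cost error of $\alpha$ therefore distinguishes the two cases.
\end{IEEEproof}

\section{Numerical illustration}
\label{sec:num}

We report no solver experiments, but one example shows the scale of the bounds. The generator plotted in Fig.~1 of~\cite{Azzam} has $a=0.00533$, $b=11.669$, $d=130$, $e=0.0635$ and a range of $50$ to $200$~MW. Thus $\Delta\approx49.5$~MW, $a\Delta^2\approx13<\pi d$ and $de\approx8.3<b$. With $\Delta$ rounded to a rational number, this generator has an increasing cost and satisfies the hypotheses of Theorem~\ref{thm:hard}.

For forty copies and an illustrative diagonal $B_{ii}=5\cdot10^{-5}$~MW$^{-1}$, we get $\tau\approx1.2$~MW, against an installed capacity of $8000$~MW. Theorem~\ref{thm:simple} with $k=1$ then gives a margin of about $2.4$~MW and a cost error of $130$~\$/h, plus the chosen tolerance. These figures hold for all off-diagonal coefficients compatible with the assumptions of Section~\ref{sec:problem}.

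\section{Conclusion}
\label{sec:concl}

For the static ELDP with valve-point effect, convex quadratic losses and incremental losses below one, the worst-case margin of polynomial-time algorithms is $\tau=\frac14\sum_iB_{ii}\Delta_i^2$, unless $\mathrm{P}=\mathrm{NP}$. Any fixed factor above $\tau$ allows a cost error independent of the number of generators, and an arbitrarily small one when the cost curves are nondecreasing. Any fixed factor below $\tau$ forces an error that grows linearly with their number.

The lower bound is a worst-case statement over positive-semidefinite loss matrices, and special networks may allow smaller margins. The running time of Algorithm~\ref{alg} makes it a theoretical tool, whereas the method of Section~\ref{sec:simple} needs only linear and convex quadratic programs and linear algebra. We leave open whether the cost error in Theorem~\ref{thm:fine} can be reduced in time polynomial in its inverse, and what the threshold becomes under ramp-rate constraints.

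\end{document}
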